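# The m-Cost ATSP with Home States: Polylogarithmic Gap and Hardness for the Makespan

Claude

*Autonomous unpublished manuscript*

**Abstract**

Helmberg introduced the m-Cost ATSP to minimize the makespan on $m$ non-identical machines with sequence dependent setup times. He found its v0-cut relaxation almost exact on instances with two machines. We study the worst case for machines that differ very little: all use one asymmetric cost function satisfying the triangle inequality, and each starts and ends in a home state of its own. This is the min-max multi-depot ATSP.

Constant factor approximations are known if the costs are symmetric, if the homes coincide, or if the total cost is minimized. We show that for the makespan, with $m$ part of the input, every constant factor is NP-hard. For $n$ jobs, no polynomial algorithm achieves the factor $(\log n)^{1/2-\varepsilon}$ unless $NP\subseteq ZPTIME(n^{O(\log\log n)})$. Both results extend to covering an asymmetric metric by $m$ dicycles without homes. Unconditionally, the v0-cut relaxation has a gap of at least $(\log m)^{1/2-o(1)}$, even if all valid inequalities of the one machine subproblem are added. In the other direction, we round the relaxation, with a simple restriction on far jobs, within a factor $O(\log m/\log\log m)$.

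## 1 Introduction

A set of jobs has to be distributed over several machines and ordered on each of them. Setup times depend on the order, and changing from one job to another may take much longer than changing back. All machines should finish as early as possible. Helmberg [11] met this problem in the printing of gift wrap and modeled it by one dicycle per machine, passing through a node $0$ that represents the machine's initial and final state. He showed that for $m\ge3$ the facets of the one machine subproblem are facets of the full polytope. His relaxation by v0-cut inequalities came within 0.2% of the best known makespan on average. It is natural to ask how much of this accuracy is guaranteed, and which differences between machines destroy it.

Assume the triangle inequality. If the machines agree in everything, including node $0$, a constant factor follows by splitting [9] an approximate ATSP tour [19, 20]. If their costs are unrelated, Jansen, Maack and Mäcker [14] prove a logarithmic lower bound, already for setups between job classes. A matching factor $O(\log n)$ follows by letting the machines choose tours greedily, in $O(\log n)$ rounds, with the constant factor algorithm of Zhao and Xiao [21] for directed orienteering.

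Between these extremes lies the case of common costs and individual nodes $0$. If the initial and final state of a machine may differ, no approximation is possible unless $P=NP$ [10]. So let them be equal, and call this state the *home* of the machine. For symmetric costs the makespan can then be approximated within a constant [6]. For asymmetric costs and the total cost objective, a constant factor was recently obtained by Christalla and Traub [3]. For asymmetric costs and the makespan we know of no upper bound below $O(\log n)$, and of no lower bound beyond the small constants inherited from special cases.

We prove the following for this case, with $m$ part of the input.

- Every constant factor is NP-hard (Theorem 6.3). The factor $(\log(n+m))^{1/2-\varepsilon}$ is impossible unless $NP\subseteq ZPTIME(n^{O(\log\log n)})$ (Theorem 6.2). Both statements also hold without homes.
- If the optimal makespan may be exceeded by any fixed factor, a polynomial algorithm still needs $\Omega(m\log n)$ dicycles unless $NP=ZPP$. This order is tight (Theorem 6.4).
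- The v0-cut relaxation has a gap of at least $(\log(n+m))^{1/2-o(1)}$. No inequalities for single machines can remove it (Theorem 5.1).
- The relaxation, with each machine barred from jobs that are too far away, can be rounded within $O(\log m/\log\log m)$ (Theorem 7.1).

The worst case gap is therefore polylogarithmic in $m$. We do not determine its exponent, which lies between $1/2$ and $1$. The lower bounds need many machines and do not conflict with the experiments of [11].

It is easy to turn the sets of a set cover instance into dicycles. The difficulty is that, with common costs, a machine can change from one dicycle to another at every shared job. We let the dicycles move through a lattice, with velocities that are vertices of a neighborly polytope. A walk that returns home only a few times is then confined to a tiny fraction of all velocities. If velocities are attached to jobs at random, it almost never finds a place to change.

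Several ingredients have precedents. Velocities in convex position were used to force unique paths by Hesse [12], and in hardness proofs for directed routing by Chuzhoy et al. [4]. Random lifts were used against unintended paths by Andrews and Zhang [1]. Squares of polynomials are a classical source of neighborliness, see [15]. Our algorithm combines ball growing [2] with tour splitting [9].

Section 2 fixes the notation. Section 3 constructs a scheduling instance from a set system, and Section 4 analyzes its short dicycles. The gap of the relaxation follows in Section 5 and the hardness results in Section 6. Section 7 gives the algorithm.

## 2 Notation and Problem Formulation

Let $J$ be a set of $n$ jobs and $M$ a set of $m$ machines. Machine $k$ has a home $0_k$. On $J\cup\{0_k:k\in M\}$ we are given nonnegative rational costs $c$ with $c(v,v)=0$ and $c(u,w)\le c(u,v)+c(v,w)$. The processing time of job $j$ can be included in all $c(i,j)$, $i\neq j$. In the notation of [11], $c_{ijk}=c(i,j)$, where node $0$ is read as $0_k$.

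The *length* of a walk is the sum of its costs. A *schedule* gives each machine $k$ a dicycle through $0_k$ and some jobs, so that each job lies on exactly one dicycle. An idle machine gets a loop. The *makespan* is the largest length of these dicycles, and we want to minimize it. By shortcutting, it suffices to find closed walks from the homes that together visit all jobs. In the *free variant* we cover the jobs by at most $m$ dicycles, which need not contain homes, and again minimize the largest length.

Let $x_{ijk}\ge0$ be the variable of arc $ij$ on machine $k$. Write $\delta_k^+(S)$ and $\delta_k^-(S)$ for the arcs of machine $k$ leaving and entering $S$. For a target makespan $T$ consider

$$
\begin{aligned}
x_{00k}+x(\delta_k^+(0))&=1 && k\in M &&(1)\\
\textstyle\sum_{k}x(\delta_k^+(j))&=1 && j\in J &&(2)\\
x(\delta_k^-(j))&=x(\delta_k^+(j)) && j\in J,\ k\in M &&(3)\\
x(\delta_k^+(S))&\ge x(\delta_k^+(j)) && j\in S\subseteq J,\ k\in M &&(4)\\
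\textstyle\sum_{ij}c_{ijk}x_{ijk}&\le T && k\in M &&(5)\\
x(\delta_k^+(j))&=0 && \text{if } c(0_k,j)+c(j,0_k)>T. &&(6)
\end{aligned}
$$

Constraints (1)–(4) are those of [11], and (4) are the v0-cut inequalities. Every schedule of makespan at most $T$ satisfies (1)–(6). Let $T^*$ be the least $T$ for which the system is feasible. Inequalities (4) can be separated in polynomial time [11], and (6) changes at no more than $nm$ values of $T$. So $T^*$ and a feasible $x$ can be computed in polynomial time.

A *$\Delta$-system* is a family $\mathcal S$ of subsets of a ground set $E$, repetitions allowed, partitioned into nonempty *groups* $\mathcal S_y$, $y\in Y$. Each group has at most $\Delta$ sets, each set has at most $\Delta$ elements, and each element lies in at least one and at most $\Delta$ sets. A *transversal cover* consists of one set from each group and covers $E$. We write $\operatorname{cov}(\mathcal S)$ for the least number of sets covering $E$, regardless of groups. Logarithms are to base 2.

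## 3 The Lifted Instance

Let $\alpha\ge2$ be an integer, the factor we want to exclude. Put

$$\nu=\lceil\sqrt{\log\alpha}\,\rceil,\qquad a=\lceil\alpha^{1/\nu}\rceil,\qquad d=(2a+1)^\nu,\qquad q_0(\alpha)=50\,\nu a d .$$

Then $\alpha<(a+1)^\nu\le d\le 6^\nu\alpha$ and $a\le 2^{\nu+1}$. Hence

$$50\alpha\le q_0(\alpha)\le\alpha\cdot2^{O(\sqrt{\log\alpha})}. \tag{7}$$

Fix integers $\Delta\ge q\ge q_0(\alpha)$ and a $\Delta$-system $\mathcal S$. Define

$$B=\Delta^{10},\qquad D=\{1,\dots,B\}^\nu,\qquad N=|D|,\qquad s=4\Delta^2N,$$

$$Q=B^{4\nu a},\qquad G=\mathbb Z_Q^d,\qquad L=N|G|.$$

Note that $\Delta^{10}\le L\le\Delta^q$. The elements of $D$ are called *directions*. The *velocity* of $\theta\in D$ is the vector of monomials

$$u_\theta=\big(\theta_1^{i_1}\cdots\theta_\nu^{i_\nu}\big)_{0\le i_1,\dots,i_\nu\le2a}\in\mathbb Z^d .$$

Its entries lie between $1$ and $B^{2\nu a}$.

**Jobs and machines.** There is a job $(t,h,e)$ for each *time* $t\in\{1,\dots,s\}$, *position* $h\in G$ and element $e\in E$. There is a machine $(y,\theta,g)$ for each $y\in Y$, $\theta\in D$ and $g\in G$, and we use the same name for its home. Thus $m=|Y|L$ and $n=4\Delta^2L|E|$.

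**Lines.** For each time $t$, position $h$ and set $S\in\mathcal S$ choose an injection $\iota_{t,h,S}:S\to D$. There is a *line* $(S,\theta,g)$ for each $S\in\mathcal S$, $\theta\in D$ and $g\in G$. Its home is $(y,\theta,g)$, where $S\in\mathcal S_y$. The job $(t,h,e)$ *lies on* this line if

$$e\in S,\qquad h=g+tu_\theta\ \text{ in }G,\qquad \iota_{t,h,S}(e)=\theta .$$

A line has at most one job at each time. A job $(t,h,e)$ lies on exactly one line of each set $S\ni e$, and on no other line.

**Costs.** Each line with at least one job contributes a dicycle to a digraph $H$, in which parallel arcs are kept distinct. The dicycle leaves the home of the line, visits its jobs in order of time, and returns home. The *return arc* has length 1, and all other arcs have length 0. Let $c(u,v)$ be the minimum of $\alpha+1$ and the distance from $u$ to $v$ in $H$. These costs satisfy the triangle inequality. A dicycle of length at most $\alpha$ with respect to $c$ expands to a closed walk of the same length in $H$.

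**Lemma 3.1** *If $\mathcal S$ has a transversal cover then, for any choice of the injections, there is a schedule of makespan at most 1.*

**Proof.** Let $S_y$ be the set chosen from group $y$, and let machine $(y,\theta,g)$ follow line $(S_y,\theta,g)$. Then all lines of all $S_y$ are followed. Every job $(t,h,e)$ lies on one of them, because $e$ is in some $S_y$. ■

## 4 Short Dicycles

A closed walk in $H$ *switches* at a job if it arrives there on one line and leaves on another. We first restrict the directions of a short walk, and then the number of jobs at which it switches.

For each $I\in D^\alpha$ fix a nonzero real polynomial $\varphi_I$ in $\nu$ variables, of degree at most $a$ in each, that vanishes at the $\alpha$ entries of $I$. It exists because there are $(a+1)^\nu>\alpha$ coefficients. Let $Z_I$ be its set of zeros in $D$. The total degree is at most $\nu a$, so the Schwartz–Zippel lemma gives

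$$|Z_I|\le\nu aN/B. \tag{8}$$

**Lemma 4.1** *Let $W$ be a nonempty closed walk in $H$ of length at most $\alpha$. There is an $I\in D^\alpha$ such that all lines used by $W$ have their direction in $Z_I$.*

**Proof.** Arcs of length 0 lead to jobs of later time. So $W$ consists of $w$ passages from a home to a home, where $1\le w\le\alpha$. Let $(y_i,\theta^i,g_i)$, $i=1,\dots,w$, be these homes. Let $I$ list $\theta^1,\dots,\theta^w$, padded by repetition.

Give home $(y,\theta,g)$ time $0$ and position $g$ when it is left. Give it time $s+1$ and position $g+(s+1)u_\theta$ when it is entered. An arc $b$ on a line of direction $\theta(b)$ then advances the time by some $t_b\ge1$ and the position by $t_bu_{\theta(b)}$. When we sum over the arcs of $W$, with multiplicity, the $g_i$ cancel:

$$\sum_{b\in W}t_b\,u_{\theta(b)}=(s+1)\sum_{i=1}^wu_{\theta^i}\qquad\text{in }G. \tag{9}$$

We have $\sum_bt_b=w(s+1)\le5\Delta^3B^\nu<B^{2\nu a}$. Hence all entries on both sides of (9), computed in $\mathbb Z$, lie in $[0,Q)$. So (9) holds in $\mathbb Z^d$.

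The polynomial $\varphi_I^2$ has degree at most $2a$ in each variable. Therefore $\varphi_I(\theta)^2$ is a linear function of $u_\theta$. Applying this function to (9) yields $\sum_bt_b\,\varphi_I(\theta(b))^2=0$, and every term must vanish. ■

For a set $A$ of lines, let

$$\rho^A_S(t,h)=\frac1N\,\big|\{\theta\in D:(S,\theta,h-tu_\theta)\in A\}\big| .$$

This quantity does not depend on the injections. We call the injections *good* if they have the following two properties.

- **(G1)** Every closed walk in $H$ of length at most $\alpha$ uses at most $q$ lines and switches at fewer than $q$ different jobs.
- **(G2)** If $e\in E$ and a set $A$ of lines covers all jobs $(t,h,e)$, then
$$\frac1{s|G|}\sum_{t,h}\ \prod_{S\ni e}\big(1-\rho^A_S(t,h)\big)\le\frac1{2\Delta}.$$

In the next two lemmas we assume $|\mathcal S|\le\Delta^q$ and choose the injections independently and uniformly at random.

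**Lemma 4.2** *Property (G1) fails with probability at most $1/4$.*

**Proof.** An *incidence* is a pair of a line $(S,\theta,g)$ and a job $(t,g+tu_\theta,e)$ with $e\in S$. It is *realized* if the job lies on the line. This prescribes one value of one injection. Any $r$ distinct incidences are all realized with probability at most $(2/N)^r$. Indeed, the injections are independent, and consistent prescriptions for $r'\le\Delta$ elements under one injection hold with probability at most $(N-\Delta)^{-r'}$.

Fix $I\in D^\alpha$. A *record* for $I$ is a list of lines, jobs and incidences in which all lines have their direction in $Z_I$. It starts with a single line and grows by steps of two kinds.

1. A *home step* lists a line that has the same home as a listed line.
2. A *job step* first selects a job. This is either a listed job, or an unlisted job together with an incidence between it and a listed line. In the latter case the job and the incidence are listed. The step then lists a new incidence at the selected job, and its line if that is still unlisted.

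Let $W$ violate (G1), and take $I$ from Lemma 4.1. Follow $W$ once around from a home, starting the record with its first line. If $W$ passes a home and continues on an unlisted line, make a home step. If $W$ switches at a job and the incidence of this job with the outgoing line is unlisted, make a job step for this incidence. If the job is unlisted as well, use the incoming line to select it.

At every moment the current line is listed, and so is every job at which $W$ has switched. A step adds at most one line and one job. Since $W$ violates (G1), at least $q$ steps are made. The first $q$ steps form a record with at most $\alpha$ home steps, all of whose incidences are realized.

Give a record with $r$ incidences the weight $(2/N)^r$. It suffices to bound the total weight of the records with $q$ steps and at most $\alpha$ home steps. Before each step at most $q$ lines and $q$ jobs are listed. A home step therefore has at most $q\Delta\le\Delta^2$ choices.

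In a job step, an unlisted job is specified by a listed line, a time and an element of the set of that line. Summed over all choices, selecting the job multiplies the weight by at most

$$q+qs\Delta\cdot\frac2N=q+8q\Delta^3\le9\Delta^4 .$$

The new incidence is specified by a set containing the element of the job and a direction in $Z_I$. By (8) and $\nu a\le\Delta/50$, it contributes a factor of at most

$$\Delta|Z_I|\cdot\frac2N\le\frac{\Delta^2}{25B}.$$

So a job step contributes at most $\Delta^{-4}$ in all.

There are $N^\alpha=\Delta^{10\nu\alpha}\le\Delta^{q/5}$ choices of $I$ and $|\mathcal S|L\le\Delta^{2q}$ first lines. There are at most $2^q\le\Delta^{q/5}$ ways to place the home steps. Using $\alpha\le q/50$, the total weight is at most

$$\Delta^{12q/5}\cdot\Delta^{2\alpha}\cdot\Delta^{-4(q-\alpha)}\le\Delta^{-q}\le 1/4. \qquad ■$$

**Lemma 4.3** *Property (G2) fails with probability at most $1/4$.*

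**Proof.** Fix $e$. Only the lines of sets containing $e$ matter, and there are at most $\Delta L$ of them. Fix a set $A$ of such lines for which the average in (G2) exceeds $1/(2\Delta)$.

The values $\iota_{t,h,S}(e)$, taken over all $t$, $h$ and $S\ni e$, are independent and uniform in $D$. Thus $A$ misses job $(t,h,e)$ with probability $\prod_{S\ni e}(1-\rho_S^A(t,h))$, independently for different $(t,h)$. It covers all these jobs with probability at most

$$\exp\big(-s|G|/(2\Delta)\big)=\exp(-2\Delta L).$$

The union bound over $e$ and $A$ gives $|E|\,2^{\Delta L}\exp(-2\Delta L)\le|E|\exp(-\Delta L)$. This is at most $1/4$, because $|E|\le\Delta^{q+1}\le\Delta^{\Delta+1}$ and $L\ge\Delta^{10}$. ■

The next lemma needs no bound on $|\mathcal S|$.

**Lemma 4.4** *If (G2) holds, every set $A$ of lines that covers all jobs has at least $L\operatorname{cov}(\mathcal S)/2$ members.*

**Proof.** Fix $(t,h)$. Choose each set $S$ independently with probability $\rho^A_S(t,h)$, and add one set for each element left uncovered. Taking expectations,

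$$\operatorname{cov}(\mathcal S)\le\sum_S\rho^A_S(t,h)+\sum_{e}\prod_{S\ni e}\big(1-\rho^A_S(t,h)\big).$$

Now average over $(t,h)$. Since $h\mapsto h-tu_\theta$ is a bijection of $G$, the first sum averages to $|A|/L$. By (G2), the second averages to at most $|E|/(2\Delta)$. This is at most $\operatorname{cov}(\mathcal S)/2$, because sets have at most $\Delta$ elements. ■

**Theorem 4.5** *Let $\alpha\ge2$ and $\Delta\ge q\ge q_0(\alpha)$ be integers, and let $\mathcal S$ be a $\Delta$-system with $|\mathcal S|\le\Delta^q$. With random injections, the lifted instance can be built in expected time $\Delta^{O(q)}$. It has $m=|Y|L\le\Delta^{2q}$ machines and $n\le\Delta^{2q+4}$ jobs. Moreover:*

*(a) If $\mathcal S$ has a transversal cover, the optimal makespan is at most 1.*

*(b) With probability at least $1/2$, every family of dicycles of length at most $\alpha$ that covers the jobs has at least*

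$$\frac{\operatorname{cov}(\mathcal S)}{2q\,|Y|}\cdot m$$

*members. The dicycles need not contain homes.*

**Proof.** The sizes follow from $L,|Y|\le\Delta^q$ and $|E|\le\Delta^{q+1}$. Part (a) is Lemma 3.1.

By Lemmas 4.2 and 4.3 the injections are good with probability at least $1/2$. By (G1), the jobs of a dicycle of length at most $\alpha$ then lie on at most $q$ lines. This includes a loop at a single job, as every job lies on a line. Lemma 4.4 gives (b). ■

**Remark 4.6** Zero costs are not essential. Adding $1/(s+1)$ to all $c(u,v)$ with $u\ne v$ preserves the triangle inequality and (b). It raises the bound in (a) to 2.

## 5 The Gap of the v0-Cut Relaxation

For a machine $k$ let $P_k(T)$ be the convex hull of the incidence vectors of all dicycles through $0_k$, on $J\cup\{0_k\}$, of length at most $T$. The idle loop is included. This polytope lies in the one machine polytope of [11]. Its points satisfy (1) and (3)–(6), the nested conflict inequalities of [11], and every other valid inequality for a single machine.

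**Theorem 5.1** *There are arbitrarily large instances with both of the following properties.*

*(a) Some $x$ satisfies (2) and restricts to a point of $P_k(1)$ on every machine $k$. In particular $T^*\le1$.*

*(b) The optimal makespan is at least $(\log(n+m))^{1/2-o(1)}$, even in the free variant.*

**Proof.** Let $\alpha\ge2$ and $q=q_0(\alpha)$. Take two groups of $4q$ sets each. For every choice of $4q$ among these $8q$ sets, create one element that lies in exactly the chosen sets. This is a $\Delta$-system for $\Delta=2^{8q}$. Any $4q$ sets miss the element belonging to the other $4q$, so $\operatorname{cov}(\mathcal S)>4q$.

Fix injections for which Theorem 4.5(b) holds. Since $|Y|=2$, more than $m$ dicycles of length at most $\alpha$ are needed. So the optimum exceeds $\alpha$. Furthermore $\log(n+m)=O(q^2)\le\alpha^{2+o(1)}$ by (7). This proves (b).

For (a), give each machine the average of the incidence vectors of its $4q$ lines. A line without jobs counts as the idle loop. Each of these dicycles has length at most 1. Each job lies on exactly $4q$ lines, so (2) holds. ■

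## 6 Hardness of Approximation

We need a grouped form of the set cover reduction of Lund and Yannakakis [16]. We include the argument in order to keep track of $\Delta$.

**Lemma 6.1** *Given an integer $\beta\ge2$ and a 3SAT formula of size $n_0$, one can construct in time $n_0^{O(\log\beta)}2^{O(\beta)}$ a $2^{O(\beta)}$-system with $|\mathcal S|\le n_0^{O(\log\beta)}$ and the following properties. If the formula is satisfiable, there is a transversal cover. Otherwise $\operatorname{cov}(\mathcal S)>\beta|Y|$.*

**Proof.** We use the PCP theorem with parallel repetition [18], in the form given in [7]. For every $\ell$ it produces, in time $n_0^{O(\ell)}$, a regular bipartite graph $(U_1\cup U_2,F)$ with label sets $\Sigma_1,\Sigma_2$ and maps $\pi_f:\Sigma_1\to\Sigma_2$ for $f\in F$. The degree and the label sets have size $2^{O(\ell)}$. An edge is satisfied if $\pi_f$ maps the label of its first end to that of its second end. If the formula is satisfiable, some labeling satisfies all edges. Otherwise no labeling satisfies more than a fraction $2^{-\Omega(\ell)}$. (The graph in [7] is biregular. Duplicating vertices equalizes the two degrees and keeps the optimal fraction.)

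Choose $\ell=O(\log\beta)$ so that this fraction is below $1/(32\beta^2)$. Let $\Omega$ be a family of functions $\Sigma_2\to\{0,1\}$ such that every assignment to at most $4\beta$ labels extends to a member of $\Omega$. Such a family of size $2^{O(\beta)}$ can be computed in time $2^{O(\beta)}$ [17].

Put $E=F\times\Omega$ and $Y=U_1\cup U_2$. The group of $y$ has one set for each label $\sigma$ of $y$:

$$S_{y,\sigma}=\{(f,\omega):y\in f,\ \omega(\pi_f(\sigma))=1\}\quad(y\in U_1),$$

$$S_{y,\sigma}=\{(f,\omega):y\in f,\ \omega(\sigma)=0\}\quad(y\in U_2).$$

This is a $2^{O(\beta)}$-system. A labeling that satisfies all edges gives a transversal cover.

Conversely, a cover by at most $\beta|Y|$ sets gives a list $\Lambda_y$ of labels to each vertex. By regularity, at least half of the edges $f=yy'$ have $|\Lambda_y|+|\Lambda_{y'}|\le4\beta$. For such an edge $\pi_f(\Lambda_y)$ meets $\Lambda_{y'}$. Otherwise some $\omega\in\Omega$ is 0 on the first set and 1 on the second, and $(f,\omega)$ is uncovered. Random labels from the lists therefore satisfy an expected fraction of at least $1/(32\beta^2)$ of the edges. So the formula is satisfiable. ■

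**Theorem 6.2** *Let $\varepsilon>0$. Unless $NP\subseteq ZPTIME(n^{O(\log\log n)})$, no polynomial algorithm approximates the makespan within $(\log(n+m))^{1/2-\varepsilon}$. The same holds for the free variant.*

**Proof.** For a formula of sufficiently large size $n_0$, put $q=\lceil\sqrt{\log n_0\log\log n_0}\,\rceil$. Let $\alpha$ be the largest integer with $q_0(\alpha)\le q$. Then $\alpha\ge q^{1-o(1)}$ by (7).

Apply Lemma 6.1 with $\beta=2q$. For a large constant $C$ and $\Delta=2^{Cq}$, the result is a $\Delta$-system with $|\mathcal S|\le2^{Cq^2}=\Delta^q$. Theorem 4.5 yields an instance of size $2^{O(q^2)}=n_0^{O(\log\log n_0)}$. For this instance the assumed factor is $O(q^{1-2\varepsilon})\le\alpha$.

If the formula is satisfiable, the optimum of both variants is at most 1. The algorithm then always returns a solution of value at most $\alpha$. If the formula is unsatisfiable, then with probability at least $1/2$ no such solution exists. So we have a test that never rejects a satisfiable formula. By self-reducibility it also finds satisfying assignments, which gives a zero-error algorithm. ■

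For constant $\alpha$ the randomness can be removed.

**Theorem 6.3** *For every constant $\alpha$ it is NP-hard to distinguish instances of makespan at most 1 from instances whose jobs cannot be covered by $m$ dicycles of length at most $\alpha$. In particular, unless $P=NP$, neither variant has a constant factor approximation.*

**Proof.** We may assume that $\alpha\ge2$ is an integer. Let $q=q_0(\alpha)$ and apply Lemma 6.1 with $\beta=2\alpha q$. In polynomial time we obtain a $\Delta_0$-system $\mathcal S$ for a constant $\Delta_0\ge q$. Put $\Delta=2\Delta_0^2$.

Greedily give each set a color $\kappa(S)\in\{1,\dots,\Delta\}$ so that intersecting sets have different colors. Likewise give each element a color $\lambda(e)\in\{1,\dots,\Delta\}$ so that the elements of any set have different colors.

Let $\mathcal K$ be the $\Delta$-system with a single group, consisting of $\Delta$ copies of the ground set $\{1,\dots,\Delta\}$. By Lemmas 4.2 and 4.3 it has good injections $\iota'$. They form an object of constant size, which we fix once. Lift $\mathcal S$ with the same parameters and with

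$$\iota_{t,h,S}(e)=\iota'_{t,h,\kappa(S)}(\lambda(e)).$$

These maps are injective, and the construction takes deterministic polynomial time. If the formula is satisfiable, Lemma 3.1 applies.

Map job $(t,h,e)$ to $(t,h,\lambda(e))$, line $(S,\theta,g)$ to $(\kappa(S),\theta,g)$, and the home of a line to the home of its image. The sets containing $e$ have different colors. So (G2) for $e$ follows from (G2) for $\lambda(e)$ in $\mathcal K$.

Each arc maps to a path of the same length along the image line. Thus a closed walk $W$ of length at most $\alpha$ maps to a closed walk of the same length in the lift of $\mathcal K$. A switch of $W$ takes place between two intersecting sets, so it maps to a switch. During one passage from a home to a home the times increase, and the switches map to different jobs. By (G1) for $\mathcal K$, each passage uses at most $q$ lines. Hence $W$ uses at most $\alpha q$ lines.

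By Lemma 4.4, at least $L\operatorname{cov}(\mathcal S)/(2\alpha q)$ dicycles of length at most $\alpha$ are needed. For an unsatisfiable formula this exceeds $L|Y|=m$. ■

For fixed $\alpha$ we can also determine the order of the number of dicycles that a polynomial algorithm needs.

**Theorem 6.4** *Consider instances with $n\ge 2$ jobs and optimal makespan at most 1. In polynomial time their jobs can be covered by $O(m\log n)$ dicycles of length at most 1. For every constant $\alpha$ there is a $\gamma>0$ such that, unless $NP=ZPP$, no polynomial algorithm always covers them by at most $\gamma m\log n$ dicycles of length at most $\alpha$.*

**Proof.** For any set of remaining jobs, some dicycle of length at most 1 through a home visits a fraction $1/m$ of them. Zhao and Xiao [21, Theorem 1] approximate, within a constant factor, the largest prize on a closed walk of bounded length through a given node. Trying all homes, we cover a fraction $\Omega(1/m)$ of the remaining jobs in each step. This proves the first claim.

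For the second claim we use the NP-hardness of set cover in the following form [5]. There is a $\gamma_0>0$ such that, given $b\le R$ and a family with at most $R$ sets and $R$ elements, it is NP-hard to distinguish $\operatorname{cov}\le b$ from $\operatorname{cov}>\gamma_0b\log R$.

Take $b$ groups, each a copy of the family. This is an $R^2$-system, and it has a transversal cover in the first case. Apply Theorem 4.5 with $\Delta=R^2$ and the constant $q=q_0(\alpha)$, where $\alpha\ge2$ is an integer and $R\ge q$ without loss of generality. The instance has polynomial size, and $n\le R^{4q+8}$. In the second case, with probability at least $1/2$, the number of dicycles needed exceeds

$$\frac{\gamma_0\log R}{2q}\,m\ \ge\ \frac{\gamma_0}{2q(4q+8)}\,m\log n .$$

The output of an algorithm can be verified, so we conclude as in Theorem 6.2. ■

## 7 Rounding the v0-Cut Relaxation

We use two known results.

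- **Splitting off** [8, 13]. In an Eulerian digraph, the arcs entering and leaving a node can be paired and replaced by shortcuts so that the arc connectivities between all other nodes are preserved.
- **ATSP rounding** [20]. Suppose some circulation $z$ on a node set satisfies $z(\delta^+(S))\ge1$ for all nonempty proper subsets $S$. Then a tour of length at most $23\,c(z)$ can be found in polynomial time.

Now let $z$ be a rational circulation that satisfies the cut condition only for the sets separating a given set $R$ of nodes. Scale $z$ to integers, split off all nodes outside $R$, and scale back. By the triangle inequality the cost does not increase. So ATSP rounding, applied to $R$, returns a tour of length at most $23\,c(z)$. The splitting is needed only in the analysis.

**Theorem 7.1** *For $m\ge4$, a schedule of makespan $O(\log m/\log\log m)\cdot T^*$ can be computed in polynomial time.*

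**Proof.** Let $x$ satisfy (1)–(6) for $T=T^*$, and put $\tau=\max\{2,\lceil\sqrt{\log m}\,\rceil\}$. Call machine $k$ *admissible* for job $j$ if $c(0_k,j)+c(j,0_k)\le T$. By (2) and (6) every job has an admissible machine. Call two machines *adjacent* if they are admissible for a common job. Adjacent machines $k,l$ satisfy

$$c(0_k,0_l)+c(0_l,0_k)\le2T. \tag{10}$$

We maintain a set of unused machines and a set of unserved jobs. The invariant is that all admissible machines of an unserved job are unused.

Choose an unused machine. Let $K_i$ be the ball of radius $i$ around it in the adjacency graph of the unused machines. Take the least $i\ge0$ with $|K_{i+1}|\le\tau|K_i|$. Then $|K_i|\ge\tau^i$, so $i\le\log m/\log\tau$.

Let $J'$ be the set of unserved jobs that have an admissible machine in $K_i$. We will serve $J'$ by the machines of $K_i$ and then remove both sets. This preserves the invariant. If $J'$ is empty, these machines stay idle.

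By the invariant, all admissible machines of the jobs in $J'$ lie in $K_{i+1}$. Let $z$ be the sum of the vectors of $x$ on the machines of $K_{i+1}$, with node $0$ of machine $k$ read as $0_k$ and loops dropped. Add one unit in both directions between the homes along each edge of a spanning tree of $K_{i+1}$. Then $z$ is a circulation, and (5) and (10) give

$$c(z)\le3|K_{i+1}|\,T\le3\tau|K_i|\,T .$$

Let $R$ consist of $J'$ and the homes of $K_{i+1}$, and let $S$ separate $R$. If $S$ separates two of these homes, the tree arcs give $z(\delta^+(S))\ge1$. Otherwise, since $z$ is a circulation, we may pass to the complement and assume that $S$ contains no home. Then $S$ contains a job $j\in J'$. By (4), (6) and (2),

$$z(\delta^+(S))\ \ge\sum_{k\in K_{i+1}}x(\delta_k^+(S))\ \ge\sum_{k\in K_{i+1}}x(\delta_k^+(j))=1 .$$

We therefore obtain a tour of $R$ of length at most $69\tau|K_i|T$. Shortcut the homes and cut the tour into at most $|K_i|$ paths, each of length at most $69\tau T$. Give these paths to different machines of $K_i$.

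Any two machines of $K_i$ are joined by at most $2i$ adjacencies, and each job of $J'$ has an admissible machine in $K_i$. So by (10), the cost between a home of $K_i$ and a job of $J'$ is at most $(4i+1)T$ in either direction. Each machine thus completes its path to a dicycle of length at most

$$(69\tau+8i+2)\,T=O(\log m/\log\log m)\cdot T .$$

Every iteration removes at least one machine. When no machine is left, the invariant shows that all jobs are served. ■
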